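# Offline Reinforcement Learning Is Polynomial in the Horizon under Constant Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning evaluates and improves policies using trajectories logged by another policy. Its classical coverage assumption, concentrability, says that no policy visits any state-action pair more than $C$ times as often as the logging policy. It has been open whether trajectory data and a constant $C$ permit learning with polynomially many samples in the horizon $H$ under realizability alone. We show that they do, for every fixed accuracy, when the logging probabilities are recorded. No value function is needed. Any sufficiently stochastic policy can be evaluated without a function class, and a near-optimal policy can be learned from any finite class containing an optimal one. The bounds do not depend on the number of states.

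Our method treats logged trajectories as drafts, applies importance weights, clipped as in block verification for speculative decoding, to evaluate nearby policies, and extrapolates. The main step is to prove that concentrability keeps the value bounded on a complex region whose width is independent of $H$. For fixed coverage and stochasticity, the optimal degree of the polynomial for evaluation to accuracy $\varepsilon$ is $\Theta(\log(1/\varepsilon))$.

## 1 Introduction

In offline reinforcement learning, a behavior policy $\mu$ generates trajectories of length $H$ in an unknown Markov decision process (MDP). The standard model-free way to evaluate another policy $\pi$ is to weight each return by

$$\prod_{t=1}^H\frac{\pi(a_t\mid s_t)}{\mu(a_t\mid s_t)}. \tag{1}$$

The variance of this weight is typically exponential in $H$. This happens even under *concentrability*, when the state-action distribution of every policy is at most $C$ times that of $\mu$.

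Chen and Jiang (2019) conjectured that concentrability and a function class containing the optimal value function $Q^*$ do not suffice for efficient learning. Foster et al. (2022) confirmed this for data consisting of isolated transitions. They and Xie and Jiang (2021) left open the case of whole trajectories. Jia et al. (2024) gave an exponential lower bound for evaluation from trajectories, using a coverage coefficient that grows polynomially with $H$. When $C$ is a constant, we know of no earlier polynomial upper bound under these assumptions, for either evaluation or learning.

We show that at constant coverage and accuracy, *the sample complexity is polynomial in the horizon*. Our estimator clips the weight (1) with the recursion of block verification for speculative decoding (Sun et al., 2025). That method judges a draft by a running joint likelihood ratio, so fluctuations at different tokens can cancel. Applied to a logged trajectory, this ratio evaluates policies within roughly $1/\sqrt H$ of $\mu$. We prove that under concentrability these values stably determine the values of distant policies. The resulting method has three properties.

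- **No value function.** Evaluation uses only rewards and action probabilities along the logged paths (Theorem 1).
- **Weak realizability.** Learning requires only a class containing an optimal policy, which $Q^*$-realizability supplies (Theorem 2).
- **Optimal degree.** For evaluation, the degree in $H$ has the optimal dependence on accuracy (Theorem 3). For small policy updates, its leading constant is also optimal (Theorem 4).

The degree depends on $C$ and on the accuracy. We prove that both dependences are unavoidable for evaluation.

## 2 A Motivating Example

Let the actions be $\pm1$, let $\mu$ be uniform, and let $\pi_z$ play independent actions with mean $z$. The environment secretly selects a uniformly random step and pays $1$ at the end if the action at that step was $+1$. The value of $\pi_z$ is $J(z)=(1+z)/2$. Suppose we want $J(1/2)$. The weight (1) then has second moment $(5/4)^H$.

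**Verifying one action at a time.** Rejection sampling turns an action of $\mu$ into an action of $\pi_z$ with probability $1/(1+z)$. A whole trajectory survives with constant probability only if $z=O(1/H)$. Since $J$ is linear, we can estimate it there and extrapolate. This multiplies the noise by about $H$, so it costs about $H^2$ trajectories.

**Verifying the block.** The joint ratio has second moment $(1+z^2)^H$, which stays bounded up to $z\approx1/\sqrt H$. Extrapolating from there costs about $H$ trajectories. If the reward is instead the parity of $k$ hidden actions, then $J(z)=(1+z^k)/2$, and the two costs become $H^{2k}$ and $H^k$.

**The role of coverage.** Now let the environment pay $1$ when the actions sum to at least $H/4$. Then $J$ is exponentially small near $0$ and close to $1$ at $1/2$, so extrapolation fails. However, this MDP stores the running sum, and a policy can drive the sum to values that $\mu$ almost never reaches. Our analysis shows that *every* MDP with such a sharp transition has a large concentrability coefficient.

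## 3 Verification and Extrapolation

Given a target $\pi$, write $\pi_z=\mu+z(\pi-\mu)$ and let $J(z)$ be its value. This is a polynomial in $z$ of degree at most $H$. The algorithm takes a width $w$ and an integer $K\ge1$, and sets

$$\ell=2K\ln(10CKH),\qquad \delta=\frac1{C\sqrt{2H\ell}},\qquad \gamma=(\delta/6)^K,\qquad z_i=\frac{i\delta}{K}\quad(0\le i\le K). \tag{2}$$

Let $\Omega$ be the set of complex numbers within distance $w$ of $[0,1]$.

> **Algorithm 1: Block verification of a trajectory**
>
> **Input:** a logged trajectory and a number $z\in[0,\delta]$.
> 1. Set $p_0=1/2$.
> 2. For $t=1,\dots,H$, set $p_t=\min\{p_{t-1}\,\pi_z(a_t\mid s_t)/\mu(a_t\mid s_t),\,1\}$.
> 3. Return $2p_H\sum_t r_t$.

> **Algorithm 2: Evaluation**
>
> **Input:** $n$ logged trajectories and a target $\pi$.
> 1. For each $i$, let $\hat J_i$ be the average output of Algorithm 1 at $z_i$.
> 2. Find a real polynomial $q$ of degree at most $H$ with $|q|\le3$ on $\Omega$ and $|q(z_i)-\hat J_i|\le3\gamma$ for all $i$.
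> 3. Return $q(1)$, or $0$ if no such polynomial exists.

Line 2 of Algorithm 1 is the recursion of Sun et al. (2025), who start it at $1$. A decoder can repair a rejected draft by calling the target model, but an offline learner cannot. Starting at $1/2$ makes clipping so rare that no repair is needed. Line 2 of Algorithm 2 is a convex feasibility problem that does not involve the state space.

## 4 Theoretical Guarantees

The MDP has $H$ disjoint finite layers of states, a fixed initial distribution, and a finite action set $\mathcal A$ with $|\mathcal A|\ge2$. Rewards are nonnegative and sum to at most $1$ on every trajectory. Accuracy is therefore relative to the range of the total return.

Policies are Markov and may be randomized. We write $J(\pi)$ for the expected return, $d^\pi(s)$ for the probability of visiting $s$, and $d^\pi(s,a)=d^\pi(s)\pi(a\mid s)$. The data are $n$ independent trajectories of $\mu$, with $\mu(a_t\mid s_t)$ recorded at each step.

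**Definition 1 (Concentrability).** The policy $\mu$ is *$C$-covering* if $d^\pi(s,a)\le C\,d^\mu(s,a)$ for all $\pi,s,a$.

**Theorem 1 (Evaluation).** For all $C\ge2$ and $\eta,\varepsilon\in(0,1)$, there are $w$ and

$$K\le\exp\big((C/\eta)^{O(C)}\big)\log(6/\varepsilon),$$

both independent of $H$, with the following property. Suppose $\mu$ is $C$-covering and $\pi(a\mid s)\ge\eta\,\mu(a\mid s)$ everywhere. If

$$n\ge(72C^2H\ell)^K\ln\frac{2(K+1)}\beta,$$

then Algorithm 2 estimates $J(\pi)$ within $\varepsilon$ with probability at least $1-\beta$.

For learning, the candidate policies may be deterministic.

**Theorem 2 (Learning).** Suppose $\mu$ is $C$-covering and a finite class $\Pi$ contains a policy that is optimal at every state. An $\varepsilon$-optimal policy can be found with probability at least $1-\beta$ from

$$O_{C,\varepsilon}\big((H\log 2H)^K\log(2|\Pi|/\beta)\big)$$

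trajectories, where $K\le\exp((C/\varepsilon)^{O(C)})$. In particular, this holds given any finite class containing $Q^*$, by taking $\Pi$ to be its greedy policies.

Let $N(H)$ be the number of trajectories that the best algorithm needs to succeed with probability $2/3$ on all instances of a problem. We call $\limsup_{H\to\infty}\log N(H)/\log H$ the *degree* of the problem. Theorems 1 and 2 bound it by $K$.

**Theorem 3 (Lower bounds).** The following hold with two actions and a known, uniform $\mu$.

- (a) If $C\ge4$ and $\varepsilon<(1-\eta)^k/4$ for an integer $k\ge1$, evaluation has degree at least $k$.
- (b) If $C\ge4v$ for an integer $v\ge5$, $\eta\le1/8$ and $\varepsilon<1/16$, evaluation has degree at least $\lfloor2^v/(8v^2)\rfloor$.
- (c) If $C\ge4$ and $1+k\ln2k<1/(4\varepsilon)$ for an integer $k\ge1$, learning from a policy class of size two has degree at least $k$.

Thus, for fixed $C\ge4$ and $\eta$, the degree of evaluation is $\Theta(\log(1/\varepsilon))$. For small updates we can identify the constant.

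**Theorem 4 (Small updates).** Let $C\ge4$, $\varepsilon<1/4$, $w_0=1/(120C^{14})$ and $0<z\le w_0/4$. The degree of evaluating $\mu+z(\pi-\mu)$, for arbitrary $\pi$, lies between

$$\frac{\log(1/(4\varepsilon))}{\log(1/z)}-1\qquad\text{and}\qquad\frac{\log(7/\varepsilon)}{\log(w_0/(3z))}+1 .$$

For fixed $C$, the ratio of these bounds tends to $1$ as $z\to0$ and $\log\varepsilon/\log z\to\infty$. Verifying actions one at a time would double the upper bound. All proofs are in Appendix A.

**Intuition for the guarantees.** Two consequences of concentrability make extrapolation stable. Each is proved by constructing a policy that would otherwise violate Definition 1.

*Well-visited states have bounded influence (Lemma 4).* Suppose a tiny policy change on a set of states changes some visitation probability by a constant factor. Tracing trajectories backward shows that much of this effect comes from states whose own probabilities have already risen. We apply the change, restrict attention to those states, and repeat. Each repetition multiplies their probabilities by $5/4$ and loses only a constant factor of influence. Coverage limits the number of repetitions.

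*Stochastic policies visit every state well (Lemma 5).* Suppose $\pi$ nearly avoids a region. Subtracting a multiple of $d^\pi$ from $d^\mu$ and renormalizing gives a *residual policy* that visits the region more often than $\mu$ does. As in the residual of block verification, the subtraction is between masses that include the probability of reaching the current position. Repeating it in ever more strongly avoided regions uses up half a unit of $C$ each time.

## 5 Related Work

**Offline learning without completeness.** The table compares the closest results.

| Work | Data | Coverage | Realizability | Result |
|---|---|---|---|---|
| Xie and Jiang (2021) | transitions | pushforward | $Q^*$ | polynomial |
| Foster et al. (2022) | transitions | all policies | all $Q^\pi$ | lower bound growing with the number of states |
| Jia et al. (2024) | trajectories | target policy, $\mathrm{poly}(H)$ | target $Q^\pi$ | exponential lower bound for evaluation |
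| Tkachuk et al. (2024) | trajectories | all policies | all $Q^\pi$ linear | polynomial |
| Li (2026) | resets | all policies | optimal policy | $\exp(\Omega(H))$ |
| **This work** | trajectories and logging probabilities | all policies | optimal policy | polynomial in $H$ for fixed $C,\varepsilon$ |

In the protocol of Li (2026), the learner receives reset distributions but no policy that generates them, so the results are compatible. Marginalized importance sampling (Liu et al., 2018) avoids the product (1), but must estimate a ratio of state densities. Hu and Wager (2023) evaluate policies without using the full state, under a mixing assumption. Our lower bounds hide a small latent model behind random state labels, a device used by Foster et al. (2022) and Jia et al. (2024).

**Clipped ratios and expansions.** The clipped recursion also appears as an eligibility trace (Munos et al., 2016; Daley et al., 2023). Mixture updates go back to Kakade and Langford (2002). Tang et al. (2020) expand the value around the behavior policy, with a guaranteed radius of order one over the effective horizon. Lemma 2 below gives a radius independent of the horizon.

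**Sensitivity and analytic continuation.** Lemma 4 is analogous to the weight bound for regular branching programs (Braverman et al., 2014) and to entrywise perturbation bounds for Markov chains (O'Cinneide, 1993). Those bounds scale with the number of states, whereas ours depends on coverage. The extrapolation step is classical; see Trefethen (2020), and Moitra and Saks (2013) for a statistical use.

## 6 Discussion

With recorded logging probabilities, constant concentrability makes offline evaluation and learning polynomial in the horizon at every fixed accuracy. There is also an online consequence. If *some* unknown policy is $C$-covering, Lemma 5 with $\eta=1/C$ shows that the uniform policy is $C^2(2C^3)^{2C}$-covering. Theorem 2 then applies to purely random exploration.

The results are theoretical, and the constants in Theorem 1 are far from practical. Our bound on the degree is doubly exponential in $C\log C$, while the lower bound is singly exponential in $C$. For learning, the dependence of the degree on $\varepsilon$ is also not tight. Finally, Theorem 3(c) concerns policy classes, and a class containing $Q^*$ might allow a smaller degree.

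## References

- M. Braverman, A. Rao, R. Raz, A. Yehudayoff. Pseudorandom generators for regular branching programs. *SIAM J. Comput.*, 2014.
- J. Chen, N. Jiang. Information-theoretic considerations in batch reinforcement learning. *ICML*, 2019.
- B. Daley, M. White, C. Amato, M. Machado. Trajectory-aware eligibility traces for off-policy reinforcement learning. *ICML*, 2023.
- D. Foster, A. Krishnamurthy, D. Simchi-Levi, Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*, 2022.
- Y. Hu, S. Wager. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Ann. Statist.*, 2023.
- Z. Jia, A. Rakhlin, A. Sekhari, C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. *COLT*, 2024.
- S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
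- G. Li. The sample complexity of policy learning with $\mu$-resets. arXiv:2608.07772, 2026.
- Q. Liu, L. Li, Z. Tang, D. Zhou. Breaking the curse of horizon: Infinite-horizon off-policy estimation. *NeurIPS*, 2018.
- A. Moitra, M. Saks. A polynomial time algorithm for lossy population recovery. *FOCS*, 2013.
- R. Munos, T. Stepleton, A. Harutyunyan, M. Bellemare. Safe and efficient off-policy reinforcement learning. *NeurIPS*, 2016.
- C. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numer. Math.*, 1993.
- Z. Sun, U. Mendlovic, Y. Leviathan, A. Aharoni, J. H. Ro, A. Beirami, A. T. Suresh. Block verification accelerates speculative decoding. *ICLR*, 2025.
- Y. Tang, M. Valko, R. Munos. Taylor expansion policy optimization. *ICML*, 2020.
- V. Tkachuk, G. Weisz, C. Szepesvári. Trajectory data suffices for statistically efficient learning in offline RL with linear $q^\pi$-realizability and concentrability. *NeurIPS*, 2024.
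- L. N. Trefethen. Quantifying the ill-conditioning of analytic continuation. *BIT*, 2020.
- T. Xie, N. Jiang. Batch value-function approximation with only realizability. *ICML*, 2021.

## A Formal Proofs

We discard states that no policy reaches. Changing a policy $\nu$ to play $a$ at $s$ does not change $d^\nu(s)$. Definition 1 therefore gives

$$d^\nu(s)\le C\,d^\mu(s,a)\qquad\text{for all }\nu,s,a. \tag{3}$$

In particular, $\mu(a\mid s)\ge1/C$ and $|\mathcal A|\le C$. Summing Definition 1 over actions also gives $d^\nu(s)\le C\,d^\mu(s)$.

### A.1 Proof of Theorem 1

We use two lemmas, proved in Appendices A.5 and A.6.

**Lemma 1.** For $z\in[0,\delta]$, the output of Algorithm 1 lies in $[0,2]$, and its mean is within $\gamma$ of $J(z)$.

**Lemma 2.** Define

$$\theta=\Big(\frac\eta{2C^2}\Big)^{2C},\qquad B_*=60\Big(\frac C\theta\Big)^{13},\qquad w=\frac\eta{2CB_*}.$$

If $\pi\ge\eta\mu$, then $|J|\le3$ on $\Omega$. For arbitrary $\pi$, we have $|J(z)|\le3$ whenever $|z|\le w_0$.

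We also need two interpolation bounds. If a polynomial $P$ of degree at most $K$ satisfies $|P(z_i)|\le u$ for all $i$, Lagrange's formula gives

$$|P(z)|\le u\sum_{i=0}^K\frac{(|z|+\delta)^K}{i!\,(K-i)!\,(\delta/K)^K}\le u\Big(\frac{2e(|z|+\delta)}\delta\Big)^K. \tag{4}$$

If $P$ interpolates a polynomial $f$ at the $z_i$, and $|z|,\delta<\rho$, Hermite's integral formula gives

$$|f(z)-P(z)|\le\frac\rho{\rho-|z|}\Big(\frac{|z|+\delta}{\rho-\delta}\Big)^{K+1}\max_{|\zeta|=\rho}|f(\zeta)|. \tag{5}$$

Take $w$ from Lemma 2, and set

$$I=\lceil4/w\rceil,\qquad K=1+\lceil2^I\log_2(6/\varepsilon)\rceil.$$

Since $1/w=(C/\eta)^{O(C)}$, this $K$ has the stated size. Moreover, $\delta\le K^{-1/2}\le2^{-2/w}\le w/8$.

We have $\gamma^{-2}=(72C^2H\ell)^K$. By Lemma 1 and Hoeffding's inequality, $|\hat J_i-J(z_i)|\le3\gamma$ for all $i$, except with probability at most $2(K+1)e^{-2n\gamma^2}\le\beta$. On this event $J$ is feasible in Algorithm 2. For the polynomial $q$ that is found, $f=(q-J)/6$ satisfies $|f|\le1$ on $\Omega$ and $|f(z_i)|\le\gamma$.

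For $|z|\le w/4$, bounds (4) and (5) with $\rho=w$ yield

$$|f(z)|\le\gamma(3/\delta)^K+\tfrac43(3/7)^{K+1}\le2^{1-K}.$$

Suppose $|f|\le u$ on the disc of radius $w/4$ about some $c\in[0,1]$. Hadamard's three-circles theorem, with radii $w/4$, $w/2$ and $w$, gives $|f|\le\sqrt u$ on the disc of radius $w/2$ about $c$. That disc contains the disc of radius $w/4$ about $\min\{1,c+w/4\}$. Applying this step $I$ times gives

$$|q(1)-J(\pi)|\le6\cdot2^{-(K-1)/2^I}\le\varepsilon.\qquad\blacksquare$$

### A.2 Proof of Theorem 2

Let $\alpha=\varepsilon/(3C)$. Replace each $\pi\in\Pi$ by $\bar\pi=(1-\alpha)\pi+\alpha/|\mathcal A|$, which satisfies $\bar\pi\ge(\alpha/C)\mu$. Evaluate every $\bar\pi$ on the same data using Theorem 1, with accuracy $\varepsilon/3$ and failure probability $\beta/|\Pi|$. Output the policy with the largest estimate.

It suffices to show that $\bar\pi^*$ is $\varepsilon/3$-optimal, where $\pi^*\in\Pi$ is optimal at every state. Let $\Delta(s,a)=\max_bQ^*(s,b)-Q^*(s,a)\ge0$. Telescoping the Bellman equation gives

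$$J(\pi^*)-J(\nu)=\sum_{s,a}d^\nu(s,a)\Delta(s,a)$$

for every policy $\nu$. The actions of $\pi^*$ have $\Delta=0$, so (3) implies

$$J(\pi^*)-J(\bar\pi^*)\le\alpha\sum_{s,a}d^{\bar\pi^*}(s)\Delta(s,a)\le\alpha C\big(J(\pi^*)-J(\mu)\big)\le\varepsilon/3.\qquad\blacksquare$$

### A.3 Proof of Theorem 3

A *uniform program of width $W$* is a layered stochastic automaton that reads $m$ signs and outputs a sign $Y$ determined by its final state. We require that, under uniform inputs, its state in each layer be uniform on its reachable values, of which there are at most $W$. Every signed parity, and also a fair coin, is such a program with $W=2$. For a mixture of programs, write

$$g(u)=\mathbb E[Y\mid u]=\sum_{S\subseteq[m]}\hat g(S)\prod_{j\in S}u_j.$$

We turn the mixture into two MDPs, indexed by $\sigma=\pm1$. Let $L=\lfloor(H-2)/m\rfloor$ and $h=\ln(2m)/L$, with $H$ large enough that $h\le1$.

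- After the first step there are $m$ stages of length $L$.
- Until it has fired, a stage fires with probability $h$ at each step. Firing feeds the current action to the program.
- A stage that ends without firing feeds a fair sign. This happens with probability at most $1/(2m)$.
- The last step pays $(1+\sigma Y)/2$. Other steps outside the stages are idle.

The latent state consists of the program's index in the mixture, its state, and a flag recording whether the current stage has fired. Each latent state is split into $M$ copies, one of which is chosen uniformly on arrival. Within each layer, the copies receive uniformly permuted labels. The learner sees the labels.

**Lemma 3.** The uniform policy is $2W$-covering in these MDPs. Suppose $\hat g(S)=0$ whenever $|S|<k$, and $n\le h^{-k}/32$. For large enough $M$, no algorithm identifies $\sigma$ from $n$ trajectories with probability $2/3$ on all these instances.

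*Proof.* The law of the index and flag does not depend on the policy. Given them, the program state is uniform on at most $W$ reachable values under $\mu$. State ratios are therefore at most $W$, and state-action ratios are at most $2W$.

Under $\mu$, condition on the actions. The signs fed to the program are then independent, with means

$$\bar a_j=\sum_{i=1}^Lh(1-h)^{i-1}a_{j,i},$$

where $a_{j,i}$ is the $i$th action of stage $j$. Hence $Y$ has conditional mean $g(\bar a)$. The $\bar a_j$ are independent and centered, with variance at most $h$. By Parseval's identity, $\mathbb E\,g(\bar a)^2\le h^k$.

The two laws of one trajectory's actions and rewards have Hellinger affinity

$$\mathbb E\sqrt{1-g(\bar a)^2}\ge1-h^k.$$

For $n$ trajectories, their total variation distance is thus at most $\sqrt{2nh^k}\le1/4$.

Drawing copies without replacement changes the data law by at most $Hn^2/M$ in total variation. After this change, the labels in each layer are uniformly random distinct labels, independent of the actions and rewards. The success probability, averaged over $\sigma$ and the labeling, is at most $5/8+Hn^2/M<2/3$. $\square$

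For fixed $m$ we have $h=\Theta(1/H)$. Any problem whose solution reveals $\sigma$ therefore has degree at least $k$.

**Part (a).** Use the parity of $m=k$ signs. Let the target play $-1$ with probability $\eta/2$ at every state. The two target values differ by at least

$$(1-\eta)^k\Big(1-\frac1{2k}\Big)^k\ge\frac{(1-\eta)^k}2>2\varepsilon.$$

**Part (b).** Let $m=4^v$. The program holds a position, initially uniform on $\{1,\dots,v\}$, and stores its first input as a bit. Each later $+1$ raises the position by one, capped at $v$. Each later $-1$ lowers it by one, except at position $1$, where it causes a *reset*: the position stays at $1$ and the bit is redrawn uniformly. The output is the bit. This is a uniform program of width $2v$, with

$$g(u)=u_1\Pr(\text{no reset}\mid u).$$

After the first input, any $v$ consecutive inputs $-1$ force a reset. Hence, for every $S$,

$$|\hat g(S)|\le(1-2^{-v})^{\lfloor(m-1)/v\rfloor}\le e^{-2^v/(2v)}.$$

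For $k=\lfloor2^v/(8v^2)\rfloor$, it follows that

$$\sum_{|S|<k}|\hat g(S)|\le m^ke^{-2^v/(2v)}\le1/4.$$

Form a mixture as follows. Run this program with probability $1/2$. For each $|S|<k$, run the parity $-\operatorname{sign}(\hat g(S))\prod_{j\in S}u_j$ with probability $|\hat g(S)|/2$. Otherwise output a fair coin. The mean output $g'$ of the mixture has no Fourier coefficient of degree below $k$, and $|g'-g/2|\le1/8$.

Let the target play $-1$ with probability $1/16$. The program's inputs are then independent, and each equals $-1$ with probability at most $1/9$. Count a reset as absorption at position $0$. The expectation of $8^{-\text{position}}$ starts at most at $1/8$ and grows by at most $8^{-v}$ per step. So a reset occurs with probability at most $1/8+m8^{-v}\le1/4$.

Under the target, therefore, $\mathbb Eg\ge\frac79\cdot\frac34>\frac12$ and $\mathbb Eg'\ge1/8$. The two target values differ by more than $2\varepsilon$.

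**Part (c).** Modify the MDP of part (a). Keep a single initial state, and let the first action be the initial value of the parity bit. Put $\alpha=1/(1+k\ln2k)$. Multiply the final reward by $\alpha$, and pay a bonus $\alpha h$ for every action $+1$ within a stage. The return is at most $\alpha(1+hkL)=1$. The proof of Lemma 3 still applies, since the first action only multiplies $g(\bar a)$ by a sign and the bonuses are functions of the actions.

Let $\pi^\sigma$ play $\sigma$ first and $+1$ afterwards. A single deviation within a stage loses a bonus $\alpha h$. It affects the final reward with probability at most $h$, and then by at most $\alpha$, so it cannot help. A deviation at the first step loses at least $\alpha(1-1/(2k))^k\ge\alpha/2$. Thus $\pi^\sigma$ is greedy for its own action values, and hence optimal at every state.

Take $\Pi=\{\pi^+,\pi^-\}$. Since $\varepsilon<\alpha/4$, any $\varepsilon$-optimal policy plays $\sigma$ first with probability greater than $1/2$. This reveals $\sigma$. $\blacksquare$

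### A.4 Proof of Theorem 4

The lower bound is the instance of Theorem 3(a) with $\eta=1-z$.

For the upper bound, take $K=\lceil\log(7/\varepsilon)/\log(w_0/(3z))\rceil$ in (2). For large $H$ we have $\delta\le z$. As in Appendix A.1, $O((H\log H)^K)$ trajectories give estimates $\hat J_i$ with errors at most $3\gamma$. Output their interpolating polynomial at $z$. By (4), (5) with $\rho=w_0$, and Lemma 2, the error is at most

$$3(2z)^K+4(3z/w_0)^{K+1}\le7(3z/w_0)^K\le\varepsilon.\qquad\blacksquare$$

### A.5 Proof of Lemma 1

The range is immediate. Put $\xi_t=\pi(a_t\mid s_t)/\mu(a_t\mid s_t)-1\in[-1,C-1]$ and $L_t=\prod_{i\le t}(1+z\xi_i)$. Then $2p_H\le L_H$, with equality if $\max_tL_t\le2$. By change of measure, the bias is at most $\Pr_{\pi_z}(\max_tL_t>2)$.

Under $\pi_z$, the conditional mean of $\xi_t$ given the history through $s_t$ is

$$z\sum_a\frac{(\pi(a\mid s_t)-\mu(a\mid s_t))^2}{\mu(a\mid s_t)}\le zC.$$

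Hence $\ln L_t\le X_t+H\delta^2C\le X_t+1/8$, where $X_t$ is a martingale whose increments have conditional range at most $\delta C$. Since $\ln2-1/8>1/2$, the maximal Azuma–Hoeffding inequality bounds the bias by

$$\exp\Big(-\frac1{2H\delta^2C^2}\Big)=e^{-\ell}.$$

Finally, $72C^2H\ell\le(10CKH)^4$, which gives $e^{-\ell}\le\gamma$. $\blacksquare$

### A.6 Proof of Lemma 2

Let $\nu$ be a policy with full support. For a state $y$ in layer $t$, let $\mathbb E^\nu_y$ denote expectation under $\nu$ conditioned on $s_t=y$. Define

$$R^\nu g(y)=\mathbb E^\nu_y\sum_{i<t}g(s_i,a_i).$$

Call $g$ *$\nu$-centered* if $\sum_a\nu(a\mid s)g(s,a)=0$ for every $s$. The *influence* of a set $T$ of states is

$$B(\nu,T)=\max\big\{\|R^\nu g\|_\infty:\ g\text{ real and }\nu\text{-centered},\ |g|\le1,\ g=0\text{ outside }T\times\mathcal A\big\}.$$

Let $\nu'$ be another policy, and put $x(s)=d^{\nu'}(s)/d^\nu(s)$. Then $x=1$ on the first layer, and the flow equations give

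$$x(y)=\mathbb E^\nu_y\Big[x(s_{t-1})\frac{\nu'(a_{t-1}\mid s_{t-1})}{\nu(a_{t-1}\mid s_{t-1})}\Big].$$

A trajectory read backward is a Markov chain, so this recursion telescopes to

$$x=1+R^\nu\big[x\,(\nu'/\nu-1)\big]. \tag{6}$$

The function in brackets is $\nu$-centered. The identity is algebraic. It also holds when $\nu'(\cdot\mid s)$ consists of complex numbers summing to $1$, with $d^{\nu'}$ defined by the flow equations.

**Lemma 4.** Suppose $\nu$ has full support and $d^\nu(s)\ge b\,d^\mu(s)$ on $T$, where $0<b\le1$. Then $B(\nu,T)\le60(C/b)^{13}$.

**Lemma 5.** If $\pi\ge\eta\mu$, then $d^\pi(s)\ge(\eta/(2C^2))^{2C}d^\mu(s)$ for every state $s$.

We defer their proofs and first deduce Lemma 2. Fix $c\in[0,1]$ and put $\nu=\pi_c\ge\eta\mu$. By the two lemmas, the influence of the whole state space is at most $B_*$. Taking real parts after a rotation shows that $\|R^\nu g\|_\infty\le B_*\|g\|_\infty$ for complex centered $g$ as well.

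If $|z-c|\le w$, then $|\pi_z/\nu-1|\le wC/\eta=1/(2B_*)$. Identity (6) gives $\|x\|_\infty\le1+\|x\|_\infty/2$, so $\|x\|_\infty\le2$. Writing $r(s,a)\ge0$ for the mean reward, we obtain

$$|J(z)|\le\sum_{s,a}d^\nu(s,a)\,r(s,a)\,|x(s)|\,\Big|\frac{\pi_z(a\mid s)}{\nu(a\mid s)}\Big|\le3J(\nu)\le3.$$

For the second statement, take $\nu=\mu$. Lemma 4 bounds the influence by $60C^{13}$, and $|\pi_z/\mu-1|\le C|z|$. The same argument applies for $|z|\le w_0$. $\blacksquare$

### A.7 Proof of Lemma 4

We prove the following step. *If $B=B(\nu,T)\ge60$, there are a full-support policy $\nu'$ and a set $T'\subseteq T$ such that*

$$d^{\nu'}(s)\ge\tfrac54d^\nu(s)\ \text{ on }T',\qquad B(\nu',T')\ge B/15. \tag{7}$$

Choose $g$ and $y$ attaining the influence, with signs such that $R^\nu g(y)=B$. Set

$$\lambda=\frac1{2B},\qquad x=1+\lambda R^\nu g\in\Big[\frac12,\frac32\Big],\qquad \nu'=\nu\Big(1+\frac{\lambda g}x\Big).$$

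Since $g$ is centered and $|\lambda g/x|\le1/60$, the function $\nu'$ is a policy with full support. At any state $y'$ in a layer $i>1$,

$$x(y')=\mathbb E^\nu_{y'}[x(s_{i-1})+\lambda g(s_{i-1},a_{i-1})].$$

Induction on the layers therefore shows that $d^{\nu'}(s)=x(s)d^\nu(s)$.

Apply (6) with the two policies exchanged. This gives

$$R^{\nu'}\tilde g=1-\frac1x,\qquad\text{where}\quad\tilde g=\frac{\lambda g}{x(x+\lambda g)}.$$

The function $\tilde g$ is $\nu'$-centered, vanishes outside $T$, and satisfies $|\tilde g|\le8\lambda\le1/15$. Let

$$T'=\{s\in T:x(s)>5/4\},\qquad g'=\tilde g\,\mathbf 1_{T'}.$$

Then $g'$ is $\nu'$-centered and $|g'|\le\lambda$.

Let $t$ be the layer of $y$. Under $\mathbb E^{\nu'}_y$, let $\tau$ be the last time before $t$ with $x(s_\tau)\le5/4$. It exists because $x=1$ on the first layer, and it is a stopping time for the backward chain. For every function $f$,

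$$R^{\nu'}f(y)=\mathbb E^{\nu'}_y\Big[R^{\nu'}f(s_\tau)+f(s_\tau,a_\tau)+\sum_{\tau<i<t}f(s_i,a_i)\Big]. \tag{8}$$

Take $f=\tilde g$. Since $x(y)=3/2$, the left side is $1/3$. The first two terms on the right are at most $1/5$ and $1/15$. The expected sum is thus at least $1/15$.

Now take $f=g'$. The sum is unchanged, because $x(s_i)>5/4$ for $\tau<i<t$. Also $g'(s_\tau,a_\tau)=0$. Hence

$$\frac1{15}\le2\|R^{\nu'}g'\|_\infty\le2\lambda B(\nu',T')=\frac{B(\nu',T')}B.$$

This proves (7).

Let $j=\lfloor\log_{5/4}(C/b)\rfloor+1$. If $B(\nu,T)\ge60\cdot15^{j-1}$, we can apply (7) $j$ times. The final set has positive influence, so it is nonempty. The final policy visits its states at least $(5/4)^jb>C$ times as often as $\mu$, a contradiction. Since $\log_{5/4}15<13$, the lemma follows. $\blacksquare$

### A.8 Proof of Lemma 5

We use two facts, both proved by induction on the layers.

- *Realization.* A nonnegative function $d(s,a)$ satisfying the flow equations, with the given initial distribution, is the occupancy of the policy proportional to $d(s,\cdot)$. This policy may be chosen arbitrarily where $d(s,\cdot)=0$.
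- *Comparison.* Suppose $\kappa$ and $\nu$ agree outside a set $U$ of states, and $d^\kappa\le\Lambda d^\nu$ on $U\times\mathcal A$ for some $\Lambda\ge1$. Then $d^\kappa\le\Lambda d^\nu$ everywhere. Indeed, the inequality passes from the state-action pairs of one layer to the states of the next, and from a state outside $U$ to its actions.

Define

$$\theta_j=\Big(\frac\eta{2C^2}\Big)^j,\qquad D_j=\{s:d^\pi(s)\le\theta_jd^\mu(s)\},\qquad c_j=C-\frac j2.$$

We claim that whenever $D_j$ is nonempty, some policy $\nu_j$ satisfies

$$c_j\,d^{\nu_j}(s,a)\ge C\,d^\mu(s,a)\qquad\text{on }D_j\times\mathcal A. \tag{9}$$

By (3), this implies $c_jd^{\nu_j}(s,a)\ge d^{\nu_j}(s)>0$ for $s\in D_j$. Summing over $a$ gives $c_j\ge2$. The claim therefore makes $D_{\lfloor2C\rfloor}$ empty, which proves the lemma.

For $j=0$, take $\nu_0=\mu$. Given $\nu_j$, let $\kappa$ follow $\pi$ on $D_j$ and $\nu_j$ elsewhere. On $D_j\times\mathcal A$, we have $d^\kappa\le Cd^\mu\le c_jd^{\nu_j}$. By comparison, $d^\kappa\le c_jd^{\nu_j}$ everywhere. The residual

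$$d'=\frac{c_jd^{\nu_j}-d^\kappa}{c_j-1}$$

is thus nonnegative. It satisfies the flow equations because it is an affine combination of occupancies. Let $\nu_{j+1}$ be a policy realizing it.

It remains to show that little was subtracted on $D_{j+1}$. For $s\notin D_j$, we have $d^\pi(s,a)\ge\eta\theta_jd^\mu(s,a)$, and so

$$d^\kappa(s,a)\le\frac C{\eta\theta_j}\,d^\pi(s,a).$$

The policies $\kappa$ and $\pi$ agree on $D_j$, so comparison extends this bound to every state. For $s\in D_{j+1}$, inequality (3) gives $d^\pi(s,a)\le\theta_{j+1}d^\mu(s)\le C\theta_{j+1}d^\mu(s,a)$. Consequently,

$$d^\kappa(s,a)\le\frac{C^2\theta_{j+1}}{\eta\theta_j}\,d^\mu(s,a)=\frac12d^\mu(s,a).$$

Since $D_{j+1}\subseteq D_j$ and $2\le c_j\le C$, we conclude that on $D_{j+1}\times\mathcal A$,

$$c_{j+1}d'\ge\frac{(c_j-\frac12)(C-\frac12)}{c_j-1}\,d^\mu\ge C\,d^\mu.$$

This is (9) for $j+1$, completing the induction. $\blacksquare$
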